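# Minimal Clique Sizes for Clique-Wise Coupled Problems with Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In a clique-wise coupled optimization problem, each convex term involves the variables of a single clique. This note asks how far the cliques can be shrunk when any number of auxiliary variables and arbitrary convex terms may be introduced. We call the smallest achievable number of scalars per term the *width*, and we prove the following. (i) The $n\times n$ semidefinite constraint has width exactly $n(n+1)/2$, where earlier obstructions give only a linear bound. Hence chordal decomposition has the smallest width among all convex reformulations. (ii) The trace norm of an $m\times n$ matrix with $m<n$ has width exactly $m(m+3)/2$. (iii) For every $k$, some smooth and strongly convex function of $k+1$ variables has width $k+1$, and approximating it with width $k$ takes polynomially many terms. Thus each increase in clique size strictly enlarges the class of expressible problems. The main tool for (i) and (ii) is a dimension-theoretic argument that needs no regularity of the terms.

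## 1 Introduction

Distributed optimization has mostly been developed for couplings between two agents. Watanabe and Sakurama [1] treat couplings over cliques of the communication graph. Once smooth and nonsmooth parts are merged and single agents are counted as cliques, their problem reads

$$
\min_{x_i\in\mathbb R^{d_i},\ i\in\mathcal N}\ \sum_{l\in\mathcal Q_{\mathcal G}} g_l(x_{\mathcal C_l}). \tag{1}
$$

Here each $\mathcal C_l$ is a clique, and $g_l$ is a convex function of $d^l=\sum_{i\in\mathcal C_l}d_i$ scalars. Their algorithm solves a proximal subproblem of dimension $d^l$ for each clique.

The numbers $d^l$ depend on how the problem is written. In [1, Appendix A], a sparse semidefinite constraint is brought into the form (1) by chordal decomposition and auxiliary variables, while the trace norm is only relaxed to a sum of clique-wise trace norms. This suggests a question: *which couplings really need large cliques, and which can be rebuilt exactly from smaller ones?* Letting one agent copy the variables of a whole clique does not answer it, because the same subproblem then reappears at that agent. We therefore count the scalars in each term, and call the minimum over all reformulations of the largest count the *width* of the coupling.

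Auxiliary variables can achieve a great deal. Second-order cones of any dimension reduce to three-dimensional ones [2]. If convexity is dropped, Kolmogorov's theorem [3] builds every continuous function on a cube from addition and univariate functions.

The closest negative results concern conic lifts. Fawzi [4] showed that the cone $\mathbb S^3_+$ cannot be represented by second-order cones, and Averkov [5] showed that $\mathbb S^n_+$ cannot be represented by smaller semidefinite blocks. For arbitrary convex cones, the strongest obstruction we know is Saunderson's [6], which compares neighborliness with the lengths of chains of faces. It shows that a lift of $\mathbb S_+^n$ needs a factor of dimension at least $n$, and it separates dimension $k$ from dimension about $2k$. It does not apply to smooth strongly convex costs, whose epigraphs lack the required faces.

This note makes three contributions. (i) We raise the lower bound for $\mathbb S^n_+$ from $n$ to the exact value $n(n+1)/2$. This implies the statements quoted from [4, 5], and it shows that no convex reformulation has smaller terms than the chordal decomposition. (ii) We determine the width of the trace norm for all non-square matrices. (iii) We separate width $k$ from width $k+1$ for every $k$. The separating function is smooth and strongly convex, and the separation persists quantitatively under approximation.

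Section 2 collects the tools we use. Section 3 defines the width and states our key theorem. Section 4 applies it to semidefinite constraints and the trace norm, and Section 5 presents the hierarchy of clique sizes. Sections 6 and 7 contain the two main proofs, and Section 8 concludes.

## 2 Preliminaries

**Notations.** We write $\mathbb S^n_+$ for the cone of real positive semidefinite $n\times n$ matrices and $\|\cdot\|_*$ for the trace norm. The indicator function, closure and relative interior of a set $\mathcal D$ are $\delta_{\mathcal D}$, $\operatorname{cl}\mathcal D$ and $\operatorname{ri}\mathcal D$. For a linear space $W$ of functions, $W^*$ is its dual and $W|_H$ is the space of restrictions to $H$. A set is *meager* if it is a countable union of nowhere dense sets. Cubes are closed and have positive side length.

**Graph theory.** For an undirected graph $\mathcal G$ on $n$ nodes, $\omega(\mathcal G)$ is the size of a largest clique. The cone $\mathbb S^n_+(\mathcal G)$ consists of all $X\in\mathbb S^n_+$ with $X_{ij}=0$ for distinct nonadjacent $i,j$. If $\mathcal G$ is chordal, then $X\in\mathbb S^n_+(\mathcal G)$ if and only if $X$ is a sum of positive semidefinite matrices, one supported on each maximal clique [7].

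**Dimension theory.** A continuous map that lowers dimension must collapse a nontrivial connected set. We need this classical fact for set-valued maps. Appendix A derives it from standard theorems.

**Lemma 1.** *Let $V\subset\mathbb R^m$ be a cube, $m\ge1$. Suppose that $G$ assigns a nonempty convex set $G(v)\subset\mathbb R^{m-1}$ to each $v\in V$ and has a compact graph. Then there are a point $y$ and a connected set $\Gamma\subset V$ with more than one point such that $y\in G(v)$ for all $v\in\Gamma$.*

**Metric entropy.** We also use the following theorem of Bronshtein [8].

**Lemma 2.** *For $k\ge1$ and $0<\delta<1$, the nonempty compact convex subsets of $[-1,1]^{k+1}$ can be divided into at most $\exp(C\delta^{-k/2})$ classes of diameter at most $\delta$ in the Hausdorff metric. The constant $C$ depends only on $k$.*

## 3 Width of a Coupling

### 3.1 Definition and examples

**Definition 1.** Let $F:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be convex. A *model* of $F$ with $N$ terms and width $k$ is an identity

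$$
F(x)=\inf_{u\in\mathbb R^p}\ \sum_{l=1}^N g_l(A_l(x,u))\qquad\text{for all }x\in\mathbb R^d, \tag{2}
$$

where $p\ge0$, each $A_l:\mathbb R^{d+p}\to\mathbb R^k$ is affine, and each $g_l:\mathbb R^k\to\mathbb R\cup\{\infty\}$ is convex. The *width* $\operatorname{wd}(F)$ is the least $k\ge 1$ for which a model exists. For a convex set $\mathcal D$, we put $\operatorname{wd}(\mathcal D)=\operatorname{wd}(\delta_{\mathcal D})$.

Minimizing (1) over some of its variables gives a model of width $\max_l d^l$. Conversely, an affine map can be evaluated by a chain of equations in at most three scalars each. A model of width $k$ can therefore be written in the form (1) with scalar agents and cliques of size at most $\max\{k,3\}$.

Clearly $\operatorname{wd}(F)\le d$. We place no bound on $N$ or $p$, and the terms need not be closed or semialgebraic.

**Example 1.** Polyhedra and convex quadratic functions have width $1$. So does the log-sum-exp function, since
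$$\log\sum_i e^{x_i}=\inf_u\Big(u-1+\sum_i e^{x_i-u}\Big).$$
The Euclidean ball has width at most $2$, as it is described by $x_i^2\le u_i$ and $\sum_i u_i\le1$.

It is convenient to pass from functions to sets of the form

$$
\mathcal D=\{x:\ \text{there is } u \text{ with } A_l(x,u)\in\mathcal D_l\ \text{ for } l=1,\dots,N\},\qquad \mathcal D_l\subset\mathbb R^k\text{ convex}. \tag{3}
$$

If $F$ satisfies (2), then its domain has the form (3) with $\mathcal D_l=\operatorname{dom}g_l$. Its strict epigraph $\{(x,t):F(x)<t\}$ has the form (3) with the same $N$ and with $k+1$ in place of $k$. To see this, add variables $t_1,\dots,t_{N-1}$, set $t_N=t-\sum_{l<N}t_l$, and require $g_l(A_l(x,u))<t_l$ for all $l$.

### 3.2 Certificates of nonnegativity

**Definition 2.** Linear spaces $W_1,\dots,W_N$ of real functions on a set $X$ *certify* a function $\phi$ if

$$
\phi=f_1+\dots+f_N\ \text{ on }X,\qquad f_l\in W_l,\quad f_l\ge0 .
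$$

We call $(f_1,\dots,f_N)$ a *certificate* of $\phi$.

The next lemma adapts the factorization theorems of Yannakakis [9] and of Gouveia, Parrilo and Thomas [10]. Its proof is in Appendix B.

**Lemma 3.** *Let $\mathcal D\ne\emptyset$ have the form (3).*

*(a) There are $N$ spaces of functions on $\operatorname{cl}\mathcal D$, each of dimension at most $k+1$, that certify every affine function nonnegative on $\mathcal D$. They contain the constants, and their members are bounded on bounded sets.*

*(b) If $0\in\operatorname{cl}\mathcal D$, then $N$ spaces of functions on $\operatorname{cl}\mathcal D$, each of dimension at most $k$, certify every linear function nonnegative on $\mathcal D$.*

Certificates also survive pointwise limits.

**Lemma 4.** *Let $\phi^j_y$, for $y\in Y$ and $j\ge1$, be real functions on $X$ that converge pointwise to real functions $\phi_y$ as $j\to\infty$. Suppose that for each $j$ some $N$ spaces of dimension at most $r$ certify all $\phi^j_y$. Then some $N$ spaces of dimension at most $r$ certify all $\phi_y$.*

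*Proof.* Choose certificates $(f^j_{l,y})_l$. Each value $f^j_{l,y}(x)$ lies in the compact interval $[0,\sup_j\phi_y^j(x)]$. By Tychonoff's theorem, a subnet converges for all $(l,y,x)$. The limits $f_{l,y}$ are nonnegative and sum to $\phi_y$. For fixed $l$, all minors of order $r+1$ of the array $(f_{l,y}(x))_{x,y}$ vanish, being limits of vanishing minors. Hence the functions $f_{l,y}$ span a space of dimension at most $r$. ∎

The squares of affine functions on $\mathbb R^m$ are certified by a single space, the polynomials of degree at most two. Our key result says that no finite collection of smaller spaces can replace it. The proof is given in Section 6.

**Theorem 1.** *Let $m\ge0$, and let $U\subset\mathbb R^m$ be nonempty and open. If spaces $W_1,\dots,W_N$ of arbitrary real functions on $U$ certify the square of every affine function, then*

$$
\max_l\ \dim W_l\ \ge\ \frac{(m+1)(m+2)}2 .
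$$

## 4 Widths of Semidefinite Constraints and the Trace Norm

### 4.1 Semidefinite constraints

**Theorem 2.** *For every $n\ge1$,*

$$
\operatorname{wd}(\mathbb S^n_+)=\frac{n(n+1)}2 .
$$

*More generally, $\operatorname{wd}(\mathbb S^n_+(\mathcal G))\ge\omega(\omega+1)/2$ with $\omega=\omega(\mathcal G)$, and equality holds if $\mathcal G$ is chordal.*

*Proof.* Take a model of $\mathbb S^n_+(\mathcal G)$ of width $k$. Lemma 3b gives spaces of dimension at most $k$ that certify $X\mapsto v^\top Xv$ for every $v\in\mathbb R^n$. Number the nodes so that $\{1,\dots,\omega\}$ is a clique, and restrict all functions to the matrices

$$
X=\xi\xi^\top,\qquad \xi=(1,x_1,\dots,x_{\omega-1},0,\dots,0)^\top .
$$

The restricted spaces certify $(v^\top\xi)^2$ for all $v$, that is, the square of every affine function of $x\in\mathbb R^{\omega-1}$. Theorem 1 gives $k\ge\omega(\omega+1)/2$.

If $\mathcal G$ is chordal, the decomposition in Section 2 is a model made of scalar linear equations and semidefinite blocks of order at most $\omega$. Its width is $\omega(\omega+1)/2$. The complete graph gives the first claim. ∎

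**Remark 1.** Lemma 3 holds on the closure, so the lower bound applies to any convex set whose closure is $\mathbb S^n_+$. In particular, $-\log\det$ has width $n(n+1)/2$. Since Theorem 1 is local, the set $\{X\in\mathbb S^n_+:\operatorname{tr}X\le2\}$ also has this width.

### 4.2 Trace norm

**Theorem 3.** *For $1\le m<n$, the trace norm on $\mathbb R^{m\times n}$ has width $m(m+3)/2$.*

*Proof.* Let $X_1,\dots,X_n$ be the columns of $X$. The variational formula used in multi-task learning [11] gives

$$
\|X\|_*=\inf_{P\succ0}\ \sum_{j=1}^n\frac12\Big(X_j^\top P^{-1}X_j+\frac1n\operatorname{tr}P\Big). \tag{4}
$$

Each term is convex in $(X_j,P)$, which consists of $m+m(m+1)/2=m(m+3)/2$ scalars. This proves the upper bound.

Now take a model of width $k$, and apply Lemma 3b to the strict epigraph. Restricting to the points $(X,\|X\|_*)$, we obtain spaces of dimension at most $k+1$ that certify $\|X\|_*-\langle Y,X\rangle$ for every $Y$ of spectral norm at most one.

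For $x,v\in\mathbb R^m$ and $\varepsilon>0$, put $\xi=(1,x_1,\dots,x_{m-1})^\top$ and

$$
X_\varepsilon=\xi\,[\,\xi^\top,\ \varepsilon x_m,\ 0\,],\qquad
Y_\varepsilon=(I+\varepsilon^2vv^\top)^{-1/2}\,[\,I,\ \varepsilon v,\ 0\,],
$$

where the zero blocks have $n-m-1$ columns. The rows of $Y_\varepsilon$ are orthonormal. For fixed $x$ and $v$,

$$
\begin{aligned}
\|X_\varepsilon\|_*&=\|\xi\|\sqrt{\|\xi\|^2+\varepsilon^2x_m^2}=\|\xi\|^2+\tfrac{\varepsilon^2}{2}x_m^2+O(\varepsilon^4),\\
\langle Y_\varepsilon,X_\varepsilon\rangle&=\|\xi\|^2+\varepsilon^2x_m\,v^\top\xi-\tfrac{\varepsilon^2}2(v^\top\xi)^2+O(\varepsilon^4).
\end{aligned}
$$

Therefore

$$
\frac2{\varepsilon^2}\big(\|X_\varepsilon\|_*-\langle Y_\varepsilon,X_\varepsilon\rangle\big)\ \longrightarrow\ (x_m-v^\top\xi)^2\qquad(\varepsilon\to0).
$$

By Lemma 4, spaces of dimension at most $k+1$ certify all these limits as functions of $x\in\mathbb R^m$. Scaling covers the square of every affine function whose $x_m$-coefficient is nonzero. A second use of Lemma 4 covers the remaining ones. Theorem 1 now yields $k+1\ge(m+1)(m+2)/2$, which is the claim. ∎

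**Remark 2.** In the relaxation of [1, Appendix A], a term on $c$ columns involves $mc$ scalars. Theorem 3 shows that if $c<(m+3)/2$, then no convex terms of this size reproduce the trace norm, whatever auxiliary variables are added. Terms of the threshold size suffice by (4), regardless of $n$.

## 5 Hierarchy of Clique Sizes

The examples above have particular dimensions and are nonsmooth. We now show that irreducible couplings exist in every dimension, even among well-conditioned costs. The proof is given in Section 7.

**Theorem 4.** *For every $k\ge1$, there is a twice continuously differentiable function $F:\mathbb R^{k+1}\to\mathbb R$ with $\frac12I\preceq\nabla^2F\preceq\frac32I$ that has the following properties.*

*(a) $\operatorname{wd}(F)=k+1$ and $\operatorname{wd}(\operatorname{epi}F)=k+2$.*

*(b) For all sufficiently small $\varepsilon>0$, if $|\phi-F|\le\varepsilon$ on $[-1,2]^{k+1}$, then the number $N$ of terms in any model of $\phi$ of width $k$ satisfies*

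$$
N\ \ge\ \frac{\varepsilon^{-1/(k+2)}}{\log^3(1/\varepsilon)} .
$$

A bound like (b) does not follow from the width alone. The disk has width $2$, yet $O(\log(1/\varepsilon))$ linear constraints with auxiliary variables approximate it to accuracy $\varepsilon$ [2].

**Corollary 1.** *Let $m,s\ge1$. There is a smooth and strongly convex coupling of $s+1$ agents, each of dimension $m$, that cannot be obtained by partial minimization from any problem (1) with agents of dimension at most $m$ and cliques of size at most $s$. This holds for every graph and every number of auxiliary agents.*

*Proof.* Such a problem gives a model of width at most $sm$. Apply Theorem 4a with $k=(s+1)m-1\ge sm$. ∎

For $s=2$, this confirms that the framework of [1] is strictly more expressive than pairwise coupling, even when auxiliary agents of the same dimension are allowed.

## 6 Proof of Theorem 1

We use induction on $m$. For $m=0$, the set $U$ is a point, and certifying the constant $1$ requires a nonzero space. Let $m\ge1$, and assume that $r=\max_l\dim W_l$ is finite.

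The plan is to find a piece of a hyperplane on which every nonzero space loses $m+1$ dimensions. Losing dimensions by passing to faces is also the mechanism in [4–6], where each step yields one dimension. We gain the other $m$ from the fact that the hyperplane can move in $m$ directions.

For $v\in\mathbb R^m$, put

$$
\ell_v(x)=x_m-v_1x_1-\dots-v_{m-1}x_{m-1}-v_m,\qquad H_v=\{x:\ell_v(x)=0\}.
$$

Distinct $v$ give distinct hyperplanes. For any open set $U'$, the set of $v$ with $H_v\cap U'\neq\emptyset$ is open.

### 6.1 A minimal system

Call $(U,V,W_1,\dots,W_N)$ a *system* if:

- $U,V\subset\mathbb R^m$ are nonempty, bounded and open;
- $H_v$ meets $U$ for every $v\in V$;
- the $W_l$ are spaces of functions on $U$, of dimension at most $r$, that certify $\ell_v^2$ for every $v\in V$.

Restricting the data of the theorem gives a system. From now on, we fix a system for which $\sum_l\dim W_l$ is smallest. Equip each $W_l$ with a norm, and define

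$$
B_l(v)=\{f\in W_l:\ 0\le f\le\ell_v^2\ \text{ on }U\}.
$$

This set is convex and contains $0$, and its members vanish on $H_v\cap U$. Every certificate of $\ell_v^2$ has $f_l\in B_l(v)$.

Over any compact subset of $V$, the graph of $B_l$ is compact. It is closed because point evaluations are continuous on the finite-dimensional space $W_l$. It is bounded because finitely many point evaluations span $W_l^*$.

Minimality has two consequences.

**Lemma 5.** *Let $W_l\ne\{0\}$.*

*(a) Let $\Gamma\subset V$ be connected with more than one point. If $f\in W_l$ vanishes on $H_v\cap U$ for all $v\in\Gamma$, then $f=0$.*

*(b) The set $\{v\in V:B_l(v)=\{0\}\}$ is nowhere dense.*

*Proof.* (a) Take distinct $v,v'\in\Gamma$, and consider the open set
$$U'=\{x\in U:\ \ell_v(x)\ell_{v'}(x)<0\}.$$
Some point of $H_v\cap U$ lies outside $H_{v'}$. Near that point $\ell_v$ takes both signs while $\ell_{v'}$ keeps its sign, so $U'\ne\emptyset$.

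For $x\in U'$, the continuous function $w\mapsto\ell_w(x)$ changes sign on $\Gamma$. Hence $x\in H_w$ for some $w\in\Gamma$, and so $f$ vanishes on $U'$.

Restrict all spaces to $U'$, and replace $V$ by the nonempty open set $\{w\in V:H_w\cap U'\ne\emptyset\}$. This is again a system. If $f\neq0$, its total dimension is smaller, which is impossible.

(b) Suppose that this set is dense in a nonempty open set $V'\subset V$. At its points, every certificate has $f_l=0$. By compactness of the graphs of $B_1,\dots,B_N$, we can pass to limits and obtain a certificate with $f_l=0$ at every $v\in V'$. Replacing $V$ by $V'$ and $W_l$ by $\{0\}$ contradicts minimality. ∎

### 6.2 Loss of dimension on a generic hyperplane

**Lemma 6.** *If $W_l\ne\{0\}$, then the set*

$$
E_l=\{v\in V:\ \dim W_l|_{H_v\cap U}\ge\dim W_l-m\}
$$

*is meager.*

*Proof.* We drop the index $l$ and suppose that $E$ is not meager.

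*Step 1. There are a cube $V_1\subset V$ and a linear map $P:W\to\mathbb R^m$ that is injective on $\bigcup_{v\in V_1}B(v)$.*

This is immediate if $\dim W\le m$, so let $q=\dim W-m\ge1$. The argument is related to the classical bound on the size of the set of singular points of a convex body [12].

For each $v\in E$, choose points $x^1(v),\dots,x^q(v)\in H_v\cap U$ whose evaluation functionals $e_1(v),\dots,e_q(v)\in W^*$ are linearly independent.

For any independent tuple $c=(c_1,\dots,c_q)$ in $W^*$, the space $\bigcap_i\ker c_i$ has dimension $m$. Choose a linear map $P_c:W\to\mathbb R^m$ that is injective on it. Then $\max_i|c_i(\cdot)|$ is a norm on $\ker P_c$, so for some $\eta_c>0$,

$$
\max_i|c_i(g)|\ge2\eta_c\|g\|\qquad\text{for all }g\in\ker P_c. \tag{5}
$$

The open balls $\{e:\max_i\|e_i-c_i\|<\eta_c\}$ cover the set of independent tuples, and countably many of them suffice. Since $E$ is not meager, there is a tuple $c$ for which the closure of

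$$
E'=\{v\in E:\ \max_i\|e_i(v)-c_i\|<\eta_c\}
$$

contains a cube $V_1\subset V$. Put $P=P_c$ and $\eta=\eta_c$.

Fix $v\in V_1$, and take $v^j\in E'$ with $v^j\to v$. After passing to a subsequence, $e_i(v^j)$ converges to some $a_i\in W^*$ for each $i$. Then $\|a_i-c_i\|\le\eta$, and $a_i$ is nonnegative on nonnegative functions. For $f\in B(v)$,

$$
0\le f(x^i(v^j))\le\big((\ell_v-\ell_{v^j})(x^i(v^j))\big)^2\longrightarrow0,
$$

because $x^i(v^j)\in H_{v^j}$ and $U$ is bounded. Thus each $a_i$ vanishes on $B(v)$.

Now let $v,v'\in V_1$, with corresponding functionals $a_i$ and $a_i'$. Suppose that $f\in B(v)$ and $f'\in B(v')$ satisfy $Pf=Pf'$. For $g=f-f'$ we have

$$
a_i(g)=-a_i(f')\le0\le a_i'(f)=a_i'(g).
$$

Both $a_i$ and $a'_i$ are within $\eta$ of $c_i$, so $|c_i(g)|\le\eta\|g\|$ for all $i$. By (5), $g=0$. This completes Step 1.

*Step 2. A single nonzero function belongs to $B(v)$ for a connected family of $v$.*

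Since $0\in B(v)$, Step 1 shows that $Pf\neq0$ for every nonzero $f\in B(v)$ with $v\in V_1$. By Lemma 5b, the countably many closed sets

$$
\{v\in V_1:\ \sigma\,(Pf)_i\ge1/t\ \text{ for some }f\in B(v)\},\qquad \sigma=\pm1,\quad 1\le i\le m,\quad t=1,2,\dots,
$$

cover $V_1$ up to a nowhere dense set. By Baire's theorem, one of them contains a cube $V_2$. For its parameters $\sigma,i,t$, define

$$
G(v)=\{Pf:\ f\in B(v),\ \sigma\,(Pf)_i=1/t\},\qquad v\in V_2 .
$$

These sets are nonempty, because $B(v)$ is convex and contains $0$. They are convex, their graph is compact, and they lie in a fixed affine subspace of dimension $m-1$.

Lemma 1 gives a point $y\neq0$ and a connected set $\Gamma\subset V_2$ with more than one point such that $y\in G(v)$ for all $v\in\Gamma$. By Step 1, the function $f\in B(v)$ with $Pf=y$ is the same for all $v\in\Gamma$. It is nonzero and vanishes on $H_v\cap U$ for all these $v$. This contradicts Lemma 5a. ∎

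### 6.3 Completion of the induction

By Lemma 6 and Baire's theorem, there is $v^0\in V$ such that every nonzero $W_l$ satisfies

$$
\dim W_l|_{H_{v^0}\cap U}\le r-m-1 .
$$

The coordinates $x_1,\dots,x_{m-1}$ identify $H_{v^0}\cap U$ with a nonempty open subset of $\mathbb R^{m-1}$. On this set, $\ell_v=\ell_v-\ell_{v^0}$. As $v$ ranges over $V$, these functions fill a neighborhood of zero in the space of affine functions on $\mathbb R^{m-1}$. By scaling, the restricted spaces certify the square of every affine function.

The induction hypothesis gives $r-m-1\ge m(m+1)/2$. Hence $r\ge(m+1)(m+2)/2$. ∎

## 7 Proof of Theorem 4

The proof is a counting argument. Comparing metric entropies is the method behind Vitushkin's theorem on smooth superpositions, as presented in [13]. Normalizing a factorization before discretizing it follows Rothvoß [14] and Briët, Dadush and Pokutta [15], who treat linear and semidefinite lifts. Here the convex sets in the lift must be discretized as well.

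Put $d=k+1$, $\Omega=[0,1]^d$ and $\Omega'=[-1,2]^d$. The letter $C$ denotes constants that depend only on $k$.

Let $\mathcal F_N$ consist of the convex functions $\phi$ with $|\phi|\le2d+2$ on $\Omega'$ whose epigraph or strict epigraph has the form (3) with $N$ sets in $\mathbb R^{k+1}$. These classes increase with $N$. By Section 3.1, $\mathcal F_N$ contains every function that obeys this bound and has a model with $N$ terms and width $k$.

**Lemma 7.** *For $0<\varepsilon<1/2$, the set $\mathcal F_N$ can be divided into at most*

$$
\exp\!\Big(CN(N/\varepsilon)^{k/2}+CN^2\log(N/\varepsilon)\Big) \tag{6}
$$

*classes such that two functions in the same class differ by at most $\varepsilon$ on $\Omega$.*

*Proof.* Let $\phi\in\mathcal F_N$. For each $y\in\Omega$, choose an affine minorant $\lambda_y$ of $\phi$ with $\lambda_y(y)=\phi(y)$. The bound on $\Omega'$ shows that its coefficients are bounded by $C$.

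Apply Lemma 3a to the epigraph or strict epigraph, and restrict to the points $(x,\phi(x))$ with $x\in\Omega$. We obtain spaces $W_l$ of bounded functions on $\Omega$, containing the constants and of dimension at most $k+2$, such that

$$
\phi-\lambda_y=\sum_{l=1}^N f_{l,y},\qquad f_{l,y}\in W_l,\quad 0\le f_{l,y}\le C .
$$

Equip $\{f\in W_l:f(0)=0\}$ with the supremum norm. By Auerbach's lemma, it has a basis of unit vectors whose coordinate functionals also have norm one. Padded with zeros, this basis defines a map $a_l:\Omega\to[-1,1]^{k+1}$. We then have $f_{l,y}=h_{l,y}\circ a_l$, where $h_{l,y}$ is affine with coefficients bounded by $C$. It is nonnegative on the closed convex hull $K_l$ of $a_l(\Omega)$.

Define
$$p(x)=\big(1,x,\phi(x),a_1(x),\dots,a_N(x)\big).$$
This vector has at most $CN$ entries and norm at most $C\sqrt N$. Let $\Pi$ be the orthogonal projector onto the span of $p(\Omega)$. For $y\in\Omega$, let $\Lambda_y$ be the linear functional determined by

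$$
\Lambda_y(1,x,t,b_1,\dots,b_N)=t-\lambda_y(x)-\sum_l h_{l,y}(b_l).
$$

Then $\|\Lambda_y\|\le CN$ and $\Lambda_y\Pi=0$.

We claim that the data $(K_1,\dots,K_N,\Pi)$ nearly determine $\phi$. Let $\phi'\in\mathcal F_N$ have data such that each $K_l'$ is within Hausdorff distance $\delta$ of $K_l$, and $\|\Pi'-\Pi\|\le\delta/N$. For $x\in\Omega$,

$$
|\Lambda_x(p'(x))|=|\Lambda_x((\Pi'-\Pi)p'(x))|\le CN\delta,\qquad h_{l,x}(a_l'(x))\ge-C\delta .
$$

Since $\lambda_x(x)=\phi(x)$, it follows that

$$
\phi'(x)-\phi(x)=\Lambda_x(p'(x))+\sum_lh_{l,x}(a'_l(x))\ge-CN\delta .
$$

By symmetry, $|\phi-\phi'|\le CN\delta$ on $\Omega$.

Take $\delta=\varepsilon/(CN)$. By Lemma 2, the tuples $(K_1,\dots,K_N)$ fall into at most $\exp(CN\delta^{-k/2})$ classes of the required accuracy. Rounding the entries of $\Pi$ gives at most $\exp(CN^2\log(N/\delta))$ classes. The product of these counts is bounded by (6). ∎

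We now construct $F$. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$, scaled so that $0\le\psi\le1$ and $\|\nabla^2\psi\|\le1/4$. With independent uniform random bits $\sigma_{j,\nu}\in\{0,1\}$, put

$$
F(x)=\frac12\|x\|^2+\sum_{j\ge1}\frac{1}{j^24^{j}}\sum_{\nu\in\{0,\dots,2^j-1\}^d}\sigma_{j,\nu}\,\psi(2^jx-\nu).
$$

The bumps of one level $j$ have disjoint supports. Hence the series converges in $C^2$, and $\|\nabla^2F-I\|\le\frac14\sum_jj^{-2}<\frac12$. Moreover, $|F|\le2d+1$ on $\Omega'$.

Set

$$
\varepsilon_j=\frac{\max\psi}{4j^24^j},\qquad N_j=\big\lceil j^{-2}4^{j/(k+2)}\big\rceil .
$$

Condition on all bits outside level $j$. There remain $2^{2^{jd}}$ equally likely functions $F$, at mutual distance at least $4\varepsilon_j$ in the supremum norm on $\Omega$. At most one of them is within distance $\varepsilon_j$ of any one class of Lemma 7, applied with $(N_j,\varepsilon_j)$. The logarithm of the number of classes is

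$$
O\big(j^{-2}2^{j(k+1)}\big)+O\big(j\,4^{2j/(k+2)}\big)=o(2^{jd}).
$$

For large $j$, the probability that $F$ is within distance $\varepsilon_j$ of $\mathcal F_{N_j}$ is therefore at most $\exp(-2^{jd}/2)$. By the Borel–Cantelli lemma, we can fix the bits so that this event occurs for only finitely many $j$.

Since $N_j\to\infty$, this $F$ belongs to no $\mathcal F_N$. So $F$ has no model of width $k$, and its epigraph has no model of width $k+1$. This proves (a).

For (b), let $\varepsilon$ be small, and choose $j$ with $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$. A function $\phi$ with a model as in (b) belongs to $\mathcal F_N$, so $N>N_j$. We have $4^j\ge1/(Cj^2\varepsilon)$ and $j\le C\log(1/\varepsilon)$. Consequently,

$$
N>N_j\ge\frac{\varepsilon^{-1/(k+2)}}{C\,j^{2+2/(k+2)}}\ge\frac{\varepsilon^{-1/(k+2)}}{\log^3(1/\varepsilon)}
$$

for small $\varepsilon$, because $2+2/(k+2)<3$. ∎

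## 8 Conclusion

We studied how far auxiliary variables can reduce the terms of a clique-wise coupled problem. A full semidefinite constraint admits no reduction at all, and on chordal graphs the decomposition into maximal cliques is optimal. For non-square matrices, the variational formula (4) has the smallest terms among all exact models of the trace norm. Finally, each clique size can express smooth convex couplings that smaller cliques cannot.

Theorems 2 and 3 concern exact models only. We have not determined the width of the trace norm of square matrices, and we do not claim that the exponent in Theorem 4b is sharp.

## Appendix A: Proof of Lemma 1

We may take $V=[0,1]^m$, and we measure diameters in the maximum norm. Three standard results are used.

- *Lebesgue's covering theorem* [16]. If finitely many relatively open sets cover $V$ and none meets two opposite faces, then some point lies in at least $m+1$ of them.
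- *Covering dimension* [16]. Every open cover of a compact subset of $\mathbb R^{m-1}$ has a finite open refinement in which each point lies in at most $m$ sets.
- *Approximate selection* [17, Section 1.12]. Let $G$ be an upper semicontinuous map from a metric space to the nonempty convex subsets of a Euclidean space. For every $\varepsilon>0$, some continuous function has its graph within distance $\varepsilon$ of the graph of $G$.

We first show that every continuous $\gamma:V\to\mathbb R^{m-1}$ has a fiber with a connected component of diameter $1$. Suppose not. In a compact metric space, each neighborhood of a component contains an open and closed set that contains the component. Hence each fiber $\gamma^{-1}(y)$ splits into finitely many disjoint compact pieces of diameter less than $1$. Enlarge these to disjoint relatively open sets, still of diameter less than $1$. By compactness, they cover $\gamma^{-1}(O_y)$ for some open neighborhood $O_y$ of $y$.

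Refine the cover $\{O_y\}$ of $\gamma(V)$ so that each point lies in at most $m$ sets. Take the preimage of each member, and split it by the disjoint open sets belonging to an $O_y$ that contains that member. The result is a finite open cover of $V$ by sets of diameter less than $1$, in which each point lies in at most $m$ sets. This contradicts Lebesgue's theorem.

The map $G$ is upper semicontinuous because its graph is compact. Choose continuous functions $\gamma_j$ whose graphs lie within $1/j$ of it. Each $\gamma_j$ takes a constant value $y_j$ on a compact connected set $\Gamma_j$ of diameter $1$. Along a subsequence, $y_j\to y$ and $\Gamma_j\to\Gamma$ in the Hausdorff metric. The limit $\Gamma$ is connected and has diameter $1$, and $\Gamma\times\{y\}$ lies in the graph of $G$. ∎

## Appendix B: Proof of Lemma 3

(a) Let $Z$ be the convex set of all $z=(x,u)$ that satisfy the constraints in (3). Put $A=(A_1,\dots,A_N)$ and $K=\prod_lA_l(Z)$. Then $Z=A^{-1}(K)$. For $z^0\in\operatorname{ri}Z$, we have $A(z^0)\in\operatorname{ri}K$, since affine maps carry relative interiors onto relative interiors [18, Theorem 6.6].

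Let $\ell$ be affine and nonnegative on $\mathcal D$, and regard it as a function of $z$. The problem of minimizing $\ell(z)$ subject to $A(z)\in K$ has a finite nonnegative value. Since the range of $A$ meets $\operatorname{ri}K$, strong duality holds with dual attainment [18, Corollary 31.2.1]. So there are vectors $y_l\in\mathbb R^k$ such that the numbers $\beta_l=\inf_{w\in A_l(Z)}y_l^\top w$ are finite and

$$
\ell(z)-\sum_l\big(y_l^\top A_l(z)-\beta_l\big)\ge0\qquad\text{for all }z\in\mathbb R^{d+p}.
$$

The left side is affine and bounded below, so it is a nonnegative constant. Absorbing it into one term gives $\ell=\sum_lh_l\circ A_l$, where each $h_l$ is affine on $\mathbb R^k$ and nonnegative on $A_l(Z)$.

For each $x\in\mathcal D$, fix a point $z(x)=(x,u(x))\in Z$, independently of $\ell$. The functions $f_l(x)=h_l(A_l(z(x)))$ form a certificate of $\ell$ on $\mathcal D$. Let $W_l$ be spanned by the constant $1$ and all functions $f_l$ obtained as $\ell$ varies. Each member of $W_l$ is an affine function of $A_l(z(x))$, so $\dim W_l\le k+1$. Since $0\le f_l\le\ell$, each member is bounded on bounded sets.

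For $x\in\operatorname{cl}\mathcal D\setminus\mathcal D$, choose a sequence in $\mathcal D$ that converges to $x$ and along which a basis of every $W_l$ converges. Define the values at $x$ by these limits. This extension is linear, and it preserves constants, nonnegativity, boundedness on bounded sets, and the identities $\ell=\sum_lf_l$.

(b) If $\ell$ is linear, then $\sum_lf_l(0)=0$, so every $f_l$ vanishes at $0$. We may therefore replace $W_l$ by $\{f\in W_l:f(0)=0\}$. This subspace does not contain the constant $1$, so its dimension is at most $k$. ∎
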